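# Rudin Extensions and Long Memory on Balls cross Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcu, Feng, Emery and Peron proved that a multiradial covariance function on a ball of $\mathbb R^d$ cross $\mathbb R^{d'}$ extends to $\mathbb R^d\times\mathbb R^{d'}$ when it is integrable in its second, temporal, argument. We ask whether the extension can be chosen to keep this integrability. In general it cannot, even when the given covariance vanishes at all time lags larger than one.

For all $d$ and $d'$, a Baire generic smooth covariance of this kind has no multiradial extension that is integrable in time at even one distance exceeding the diameter of the ball. This remains true if agreement is required only on a smaller ball.

For linear time ($d'=1$) and continuous covariances of this kind, we determine how much decay survives. Every multiradial extension is square integrable in time and tends to zero. Generically, at each distance exceeding the diameter, none belongs to $L^p$ for any $p<2$, and none decays at a rate fixed in advance.

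## 1 Introduction

### 1.1 Extension Problems

Krein (1940) showed that a continuous positive definite function on an interval extends to the real line. The corresponding statement is false on rectangles (Rudin, 1963), but true for radial functions on balls (Rudin, 1970). Gneiting (1999) combined the latter result with the Turning Bands operator of Matheron (1973) to study isotropic correlation models on balls. Extensions from strips are treated by Devinatz (1959) and Sasvári (1994).

Porcu et al. (2022) brought Rudin's theorem to the space-time setting. They consider a covariance $\varphi(x,t)$ depending on the distance $x$ between two points of a ball and on the length $t$ of a lag in $\mathbb R^{d'}$. Assuming integrability in time, they take a partial Fourier transform, extend each temporal frequency separately, and transform back.

### 1.2 Temporal Memory

Integrability in time is the usual meaning of *short memory*. It appears in the hypothesis of the theorem just described, but not in its conclusion. This suggests our question.

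> If a space-time covariance has short memory on a ball, does it have an extension with short memory?

There are reasons to expect so. The temporal margin $\varphi(0,\cdot)$ is unchanged by extension, and its spectral density dominates every cross-spectral density. Also, Rudin's extension is often far from unique, which leaves room for a good choice. The closest result we know of is affirmative: Bakonyi et al. (1999) prove that strictly positive definite summable data on a band of $\mathbb Z^2$ have a summable positive definite extension. We have not found the question considered for balls, or for intervals, in continuous space.

### 1.3 Our Contribution

We work under a much stronger hypothesis than short memory: the ball has diameter one, and $\varphi(x,t)=0$ for $t\ge1$. The word *generic* means "outside a set of first Baire category".

1. Every extension is square integrable in time and tends to zero. Finite temporal range can be kept if the spatial margin has a unique extension, or if $\varphi$ is a sum of two separable terms (Theorem 1).
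2. For all $d,d'$ and a generic smooth $\varphi$, no extension is integrable in time at any distance $x>1$. Shrinking the ball does not help (Theorem 2).
3. For $d'=1$, the general bounds in Theorem 1 are optimal. Fix any rate of decay. For a generic continuous $\varphi$, every extension violates this rate at every $x>1$, and lies in no $L^p$ with $p<2$ (Theorem 4).

The last result rests on a construction of sums of three separable terms. These are arbitrarily close to one separable model on the ball, yet all their extensions are forced to approach a function chosen from a large family (Theorem 3).

Section 2 collects notation and standard facts. Section 3 proves the results that hold for every $d'$. Section 4 deals with linear time.

## 2 Background and Notation

### 2.1 Schoenberg Classes and Turning Bands

Let $\mathbb B_d$ be the open ball of radius $1/2$ in $\mathbb R^d$. We write $\mathcal P(\mathbb B_d\times\mathbb R^{d'})$ for the continuous functions $\varphi:[0,1)\times[0,\infty)\to\mathbb R$ such that $\varphi(\|\mathbf x-\mathbf x'\|,\|\mathbf t-\mathbf t'\|)$ is a positive definite kernel on $\mathbb B_d\times\mathbb R^{d'}$. The classes $\mathcal P(\mathbb R^d\times\mathbb R^{d'})$, $\mathcal P(\mathbb B_d)$ and $\mathcal P(\mathbb R^d)$ are defined likewise. We do not normalize at the origin. We abbreviate $\varphi(x,\|\mathbf t\|)$ to $\varphi(x,\mathbf t)$, and temporal $L^p$ norms are taken over $\mathbb R^{d'}$.

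Let $\Omega_d(\|\cdot\|)$ be the characteristic function of the uniform law on the unit sphere of $\mathbb R^d$, so that $\Omega_1=\cos$. For a finite signed measure $\mu$ on $[0,\infty)$, put
$$\mathcal S_d\mu(x)=\int\Omega_d(x\xi)\,\mu(d\xi).$$
The members of $\mathcal P(\mathbb R^d)$ are the functions $\mathcal S_d\mu$ with $\mu\ge0$ (Schoenberg, 1938). The Turning Bands identity reads
$$\mathcal S_d\mu(x)=\int\mathcal S_1\mu(xu)\,\tau_d(du).\tag{1}$$
Here $\tau_1=\delta_1$, and for $d>1$ the probability measure $\tau_d$ has density proportional to $(1-u^2)^{(d-3)/2}$ on $(0,1)$.

We shall use the following consequence of Lévy's truncation inequality, which we call the *compactness principle*. If continuous positive definite functions converge pointwise near the origin to a continuous function, then their spectral measures are bounded and tight. In particular, a subsequence converges locally uniformly on the whole space.

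Write $\mu\sim_r\nu$ when $\mathcal S_d\mu=\mathcal S_d\nu$ on $[0,r)$.

**Lemma 1.** *(a) The relation $\mu\sim_r\nu$ does not depend on $d$. It implies $\int F\,d\mu=\int F\,d\nu$ for every even entire function $F$ of exponential type at most $r$ that is bounded on $\mathbb R$.*

*(b) If $\mu,\nu\ge0$, $\mu\sim_r\nu$ and $\nu$ has compact support, then $\mu=\nu$.*

*(c) If $\mu_n\ge0$, $\mu_n\sim_r\nu_n$ and $\nu_n\to\nu$ in total variation, then $(\mu_n)$ is weakly relatively compact, and each limit point $\mu$ satisfies $\mu\sim_r\nu$.*

*Proof.* (a) For $d>1$, (1) is an Abel equation, which is injective on continuous functions on $[0,r)$. For $0<\eta<1$, the Paley–Wiener theorem shows that
$$F((1-\eta)\xi)\left(\frac{\sin(\eta r\xi/2)}{\eta r\xi/2}\right)^2$$
is the cosine transform of a continuous function on $[0,r]$. It therefore has the same integral against $\mu$ and $\nu$. Let $\eta\to0$.

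(b) The symmetrized measures have characteristic functions that agree near zero, hence they have the same moments. A compactly supported measure is determined by its moments.

(c) Apply the compactness principle. ∎

### 2.2 Rudin's Extension

An *extension* of $\varphi\in\mathcal P(\mathbb B_d\times\mathbb R^{d'})$ is a function $\Phi\in\mathcal P(\mathbb R^d\times\mathbb R^{d'})$ that equals $\varphi$ for $x<1$. We use two existence results.

- Every member of $\mathcal P(\mathbb B_d)$ is the restriction of a member of $\mathcal P(\mathbb R^d)$ (Rudin, 1970).
- If $\varphi\in\mathcal P(\mathbb B_d\times\mathbb R^{d'})$ and $\varphi(x,\cdot)$ is integrable for every $x<1$, then $\varphi$ has an extension (Porcu et al., 2022, Theorem 3(a)).

Our data belong to the class
$$\mathcal M=\{\varphi\in\mathcal P(\mathbb B_d\times\mathbb R^{d'}):\ \varphi(x,t)=0\text{ for }t\ge1\},$$
endowed with the uniform distance. Let $\mathcal M^\infty$ consist of those $\varphi\in\mathcal M$ for which $\varphi(\|\mathbf x\|,\|\mathbf t\|)$ is infinitely differentiable on $\{\|\mathbf x\|<1\}\times\mathbb R^{d'}$, with all derivatives bounded. It carries the topology of uniform convergence of each derivative. Both spaces are completely metrizable, so a generic property holds on a dense subset.

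### 2.3 Partial Fourier Transforms

Let $\Phi\in\mathcal P(\mathbb R^d\times\mathbb R^{d'})$ have an integrable temporal margin, with spectral density $\gamma$. Disintegration of the spectral measure gives
$$\Phi(x,\mathbf t)=\int_{\mathbb R^{d'}}e^{i\langle\mathbf t,\omega\rangle}\,\mathcal S_d\mu_\omega(x)\,d\omega,\tag{2}$$
where $\mu_\omega$ is a positive measure of mass $\gamma(\omega)$ that depends only on $\|\omega\|$. We call the $\mu_\omega$ the *slices* of $\Phi$. Conversely, every measurable radial family of positive measures with integrable mass defines a member of $\mathcal P(\mathbb R^d\times\mathbb R^{d'})$ through (2).

If two such functions agree for $x<r$, their slices satisfy $\mu_\omega\sim_r\mu'_\omega$ for almost every $\omega$. This follows from Fourier uniqueness at rational $x$ and continuity in $x$.

Finally, when $M$ is a power of two there are signs $\epsilon_1,\dots,\epsilon_M\in\{-1,1\}$, the Rudin–Shapiro signs, such that
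$$\Big|\sum_{j=1}^M\epsilon_je^{ijs}\Big|\le\sqrt{2M},\qquad s\in\mathbb R\tag{3}$$
(Rudin, 1959).

## 3 The Memory Problem in Product Spaces

### 3.1 What an Extension Inherits

We begin with the affirmative results.

**Theorem 1.** *Let $d,d'$ be positive integers and let $\varphi\in\mathcal M$.*

*(a) For every extension $\Phi$ and every $x$, the function $\Phi(x,\cdot)$ vanishes at infinity, and $\|\Phi(x,\cdot)\|_2\le\|\varphi(0,\cdot)\|_2$.*

*(b) If $\varphi(\cdot,0)$ has only one extension in $\mathcal P(\mathbb R^d)$, then every extension of $\varphi$ vanishes for $t\ge1$.*

*(c) If $\varphi(x,t)=f_1(x)g_1(t)+f_2(x)g_2(t)$ for some real functions $f_i,g_i$, then some extension of $\varphi$ vanishes for $t\ge1$.*

*Proof.* (a) In (2) we have $|\mathcal S_d\mu_\omega(x)|\le\gamma(\omega)$. Apply the Riemann–Lebesgue lemma and Plancherel's identity.

(b) The function $\Phi(\cdot,0)+\Phi(\cdot,\mathbf t)$ is the image under $\mathcal S_d$ of the positive measure $\int(1+\cos\langle\mathbf t,\omega\rangle)\mu_\omega\,d\omega$. If $\|\mathbf t\|\ge1$, it extends $\varphi(\cdot,0)$. It must then equal $\Phi(\cdot,0)$.

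(c) The functions $\varphi(\cdot,t)$ span a space $V$ of dimension at most two. The closed convex cone $V\cap\mathcal P(\mathbb B_d)$ contains no line. It contains the temporal Fourier transforms of $\varphi$, and these span $V$. Hence the cone is generated by a basis of $V$.

Expand $\varphi$ in this basis. The temporal coefficients are continuous, vanish for $t\ge1$, and have nonnegative Fourier transforms. It remains to replace each basis function by a Rudin extension. ∎

### 3.2 Loss of Integrability

Fix a strictly positive radial Schwartz function $\gamma$ on $\mathbb R^{d'}$ such that
$$g(\mathbf t)=\int e^{i\langle\mathbf t,\omega\rangle}\gamma(\omega)\,d\omega$$
vanishes for $\|\mathbf t\|\ge1$. One may take $\gamma=|\hat u|^2*|\hat u|^2$, with $u\neq0$ smooth, radial and supported in $\mathbb B_{d'}$.

The next lemma will let us delete the high spatial frequencies from finitely many slices without increasing the temporal range.

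**Lemma 2.** *Let $s_1,\dots,s_M\in[1,2]$ be distinct. Let $\mathcal W$ be a family of nonnegative smooth radial functions on $\mathbb R^{d'}$ whose derivatives of order at most $2M$ are uniformly bounded. For each $w\in\mathcal W$ there is a polynomial $Q_w$ of degree at most $2M$ such that*
$$w(\omega)+\gamma(\omega)Q_w(\|\omega\|^2)\ge0,$$
*with equality when $\|\omega\|\in\{s_1,\dots,s_M\}$. The coefficients of $Q_w$ are uniformly bounded, and are affine functions of finitely many values and first derivatives of $w$.*

*Proof.* Write $w/\gamma=v(\|\omega\|^2)$. Let $p$ be the polynomial of degree less than $2M$ that matches $v$ and $v'$ at the points $s_j^2$, and let $q(u)=\prod_j(u-s_j^2)^2$.

For a constant $C$ independent of $w$, the remainder formula for Hermite interpolation gives $|v-p|\le Cq$ on $[1/2,5]$. After enlarging $C$, we also have $|p|\le Cq$ outside that interval. Since $v\ge0$, the choice $Q_w=Cq-p$ works. ∎

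**Theorem 2.** *Let $d,d'$ be positive integers. A generic $\varphi\in\mathcal M^\infty$ has the following property. If $\Phi\in\mathcal P(\mathbb R^d\times\mathbb R^{d'})$ agrees with $\varphi$ on $[0,r)\times[0,\infty)$ for some $r\in(0,1]$, then*
$$\int_{\mathbb R^{d'}}|\Phi(x,\mathbf t)|\,d\mathbf t=\infty\qquad\text{for every }x>1.$$

*Proof.* Put $I_n=[1+1/n,n+1]$. Let $\mathcal F_n$ be the set of $\varphi\in\mathcal M^\infty$ for which some $\Phi\in\mathcal P(\mathbb R^d\times\mathbb R^{d'})$ agrees with $\varphi$ on $[0,1/n)\times[0,\infty)$ and satisfies $\|\Phi(x,\cdot)\|_1\le n$ at some $x\in I_n$. The compactness principle and Fatou's lemma show that $\mathcal F_n$ is closed. It suffices to approximate any $\varphi\in\mathcal M^\infty$ from outside $\mathcal F_n$.

*Step 1: smoothing.* As $\eta\to0$, $\varphi e^{-\eta t^2}\to\varphi$ in $\mathcal M^\infty$. We may thus assume that $\varphi$ has an extension $\Phi_0$ which is the product of $e^{-\eta t^2}$ and a member of $\mathcal P(\mathbb R^d\times\mathbb R^{d'})$. Then $\sup_x\|\Phi_0(x,\cdot)\|_1<\infty$.

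Disintegrating with respect to the spatial frequency $\xi$, we can write the slices of $\Phi_0$ as $w_0(\xi,\omega)\mu_0(d\xi)$. Here $w_0(\xi,\cdot)$ is the convolution of a fixed Gaussian density with a rotation invariant probability measure, so each of its derivatives is bounded uniformly in $\xi$. The measure $\mu_0$ has moments of all orders, because $\varphi$ is smooth at the origin.

*Step 2: oscillation outside the ball.* Choose a smooth, compactly supported radial function on $\mathbb R^d$ that vanishes at radii up to $1$ and equals $1$ at radii in $I_n$. It has the form $\mathcal S_d\kappa$, where the signed measure $\kappa$ has absolute moments of all orders.

Fix $\delta>0$ and a power of two, $M$. Put $s_j=1+j/M$. Take a smooth, compactly supported radial function $h$ with $|h|\le1$ that equals the sign $\epsilon_j$ of (3) on the sphere $\|\omega\|=s_j$. Consider the positive slices
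$$\mu_\omega=w_0(\cdot,\omega)\mu_0+\delta\gamma(\omega)\big(|\kappa|+h(\omega)\kappa\big).$$
For $x<1$ they produce
$$\varphi_\delta(x,t)=\varphi(x,t)+\delta\,\mathcal S_d|\kappa|(x)\,g(t).$$
This function belongs to $\mathcal M^\infty$, does not depend on $M$, and tends to $\varphi$ as $\delta\to0$.

*Step 3: deleting high frequencies.* Write $\mu_\omega=w(\cdot,\omega)\mu$ with $\mu=\mu_0+|\kappa|$. Lemma 2 applies to the functions $w(\xi,\cdot)$ and gives polynomials $Q_\xi$, measurable in $\xi$. For $\Lambda>0$, the slices
$$\mu_\omega^\Lambda(d\xi)=\mu_\omega(d\xi)+\mathbf 1_{\{\xi>\Lambda\}}\,\gamma(\omega)Q_\xi(\|\omega\|^2)\,\mu(d\xi)$$
are positive and depend continuously on $\omega$ in total variation. For $x<1$ they produce
$$\varphi_{\delta,\Lambda}(x,\mathbf t)=\varphi_\delta(x,\mathbf t)+\sum_{k=0}^{2M}\mathcal S_d\nu_k(x)\,(-\Delta)^kg(\mathbf t),\qquad|\nu_k|\le C\,\mathbf 1_{(\Lambda,\infty)}\mu,$$
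with $C$ independent of $\Lambda$. Hence $\varphi_{\delta,\Lambda}\in\mathcal M^\infty$, and $\varphi_{\delta,\Lambda}\to\varphi_\delta$ as $\Lambda\to\infty$. At $\omega_j=s_j\mathbf e$, where $\mathbf e$ is a fixed unit vector,
$$\mu^\Lambda_{\omega_j}=\mathbf 1_{[0,\Lambda]}\,\mu_{\omega_j}.\tag{4}$$

*Step 4: the oscillation is forced.* Suppose that $\varphi_{\delta,\Lambda}\in\mathcal F_n$, with corresponding $\Phi$ and $x\in I_n$. Let $\mu'_\omega$ be the slices of $\Phi$, and write $\hat F(\omega)=(2\pi)^{-d'}\int e^{-i\langle\mathbf t,\omega\rangle}F(\mathbf t)\,d\mathbf t$. For almost every $\omega$,
$$\mu'_\omega\sim_{1/n}\mu^\Lambda_\omega,\qquad\mathcal S_d\mu'_\omega(x)=\widehat{\Phi(x,\cdot)}(\omega).$$
Let $\omega\to\omega_j$ through such points. The measure (4) has compact support, so parts (b) and (c) of Lemma 1 give $\mu'_\omega\to\mu^\Lambda_{\omega_j}$ weakly. The Fourier transform of an integrable function is continuous. Therefore
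$$\widehat{\Phi(x,\cdot)}(\omega_j)=\mathcal S_d\mu^\Lambda_{\omega_j}(x).$$

Now set $F=\Phi(x,\cdot)-\Phi_0(x,\cdot)-\delta\,\mathcal S_d|\kappa|(x)\,g$. Then $\|F\|_1\le C_1$, with $C_1$ independent of $M$, $\Lambda$ and $x$. Moreover,
$$|\hat F(\omega_j)-\delta\epsilon_j\gamma(\omega_j)|\le\mu_{\omega_j}((\Lambda,\infty)).$$
By (3), $|\sum_j\epsilon_j\hat F(\omega_j)|\le C_1\sqrt{2M}$. We conclude that
$$\delta M\min_{1\le\|\omega\|\le2}\gamma(\omega)\le C_1\sqrt{2M}+\sum_{j=1}^M\mu_{\omega_j}((\Lambda,\infty)).$$
Given $\delta$, this fails for a sufficiently large $M$ and then for all sufficiently large $\Lambda$. Thus $\varphi$ is a limit of points outside $\mathcal F_n$. ∎

Theorem 2 has a direct reading for Gaussian random fields. Take $d'=1$, and a field whose covariance is any extension of such a $\varphi$. The time series recorded at each site is independent across time gaps of length one. Yet the sum of the series at any two sites more than one unit apart has a nonintegrable autocovariance.

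The obstruction concerns exact extension. Multiplying an extension by $g(t/T)/g(0)$ gives a covariance of temporal range at most $T$, and its restriction tends to $\varphi$ in $\mathcal M^\infty$ as $T\to\infty$.

## 4 Random Fields over Balls cross Linear Time

From now on $d'=1$. The preceding proof controls an extension at finitely many temporal frequencies at a time. That rules out integrability, but to rule out every rate of decay we shall control almost all frequencies at once.

### 4.1 A Family of Spatial Extensions

Let $w(\xi)=(1+\xi^2)^{-3}$ and $\sigma(d\xi)=w(\xi)\,d\xi$ on $[0,\infty)$. Then
$$\mathcal S_1\sigma(x)=\frac{\pi}{16}(3+3x+x^2)e^{-x}$$
is a Matérn covariance, and $\mathcal S_d\sigma$ is its Turning Bands transform. For $\beta>0$, define the odd increasing function
$$\vartheta(\xi)=\xi+6\arctan\xi+2\arctan(\xi/\beta).$$
Let $\xi_j=\xi_j(\beta)$ be the solution of $\vartheta(\xi_j)=(2j+1)\pi$, and set
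$$\sigma_\beta=\sum_{j\ge0}\frac{2\pi w(\xi_j)}{\vartheta'(\xi_j)}\,\delta_{\xi_j},\qquad K(x,\beta)=\mathcal S_d\sigma_\beta(x).$$
Measures of this kind are classical in the work of Krein and de Branges, and part (a) below is a quadrature formula of the type found in de Branges (1968). We give a direct proof, which also provides part (b).

**Lemma 3.** *(a) $P\sigma_\beta\sim_1P\sigma$ for every even polynomial $P$ of degree at most four.*

*(b) The function $K$ is jointly continuous. For every $x>1$, the function $K(x,\cdot)$ is not constant on $(0,\infty)$.*

*Proof.* (a) Put
$$\Theta(\xi)=e^{i\vartheta(\xi)}=e^{i\xi}\Big(\frac{1+i\xi}{1-i\xi}\Big)^3\frac{\beta+i\xi}{\beta-i\xi},\qquad F(\xi)=P(\xi)w(\xi)\cos(y\xi),\quad y\ge0.$$
If $k\ge\max(1,y)$, then $F\Theta^k$ is holomorphic and $O(|\xi|^{-2})$ in the closed upper half-plane. Its integral over $\mathbb R$ is therefore zero. The integrals for $k$ and $-k$ coincide, since $F$ is even and $\vartheta$ is odd.

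Apply Poisson summation to $(F/\vartheta')\circ\vartheta^{-1}$ on the lattice $\pi+2\pi\mathbb Z$. This is legitimate because the function is continuous with quadratic decay, and only finitely many Fourier coefficients of its periodization are nonzero. We obtain
$$\mathcal S_1(P\sigma_\beta)(y)=\mathcal S_1(P\sigma)(y)+\sum_{1\le k<y}(-1)^k\int_{\mathbb R}F\Theta^k\,d\xi.\tag{5}$$
The sum is empty for $y\le1$.

(b) On $[0,\infty)$, define
$$b_\beta(ds)=2\beta e^{-\beta s}\,ds-\delta_0(ds),\qquad u_1(s)=\frac{s^5e^{-s}}{120},\qquad u_k=u_1*b_1^{*3(k-1)},$$
and extend them by zero to the negative half-line. The $u_k$ are bounded, continuous and integrable. We have
$$w(\xi)\Theta(\xi)^k=e^{ik\xi}\int e^{i\xi s}\,(u_k*b_\beta^{*k})(s)\,ds,\qquad k\ge1.$$
Fourier inversion turns (5), with $P=1$, into
$$\mathcal S_1\sigma_\beta(y)=\mathcal S_1\sigma(y)+\pi\sum_{1\le k<y}(-1)^k(u_k*b_\beta^{*k})(y-k).\tag{6}$$
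By (1) and (6), $K$ is jointly continuous, and $K(x,\cdot)$ continues to an entire function of $\beta$.

Fix $x>1$ and put $\eta=\min(1,x-1)/4$. Evaluate (6) at $\beta=-R$ with $R\ge1$, where $-b_{-R}=\delta_0+2Re^{Rs}ds$. The term $k=1$ is nonnegative. For $y\in[x-\eta,x]$ it is at least
$$2\pi R\int_0^\eta u_1(s)e^{R(y-1-s)}\,ds\ge c\,e^{R(x-1-2\eta)},\qquad c>0.$$
The remaining terms are $O(1+R^xe^{R(x-2)})$, uniformly for $y\le x$. Now $x-1-2\eta>\max(0,x-2)$, and $\tau_d$ charges every neighbourhood of $1$. Hence $K(x,-R)\to\infty$. A nonconstant entire function cannot be constant on $(0,\infty)$. ∎

### 4.2 Prescribing the Extension

On the ball, the measures $\sigma_\beta$ cannot be told apart. We now single one of them out by a small perturbation. We multiply $\sigma$ by a polynomial that is negative on almost the whole of one distant gap between the atoms of $\sigma_\beta$. The essential point is that this polynomial can also be taken polynomial in $\beta$, of bounded degree.

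**Lemma 4.** *Let $B>0$. For all large $n$ there are polynomials $P_n(\xi,\beta)$, even of degree four in $\xi$ and of degree at most $24$ in $\beta$, with the following properties for $0<\beta\le B$.*

*(a) The measure $P_n(\cdot,\beta)\sigma_\beta$ is positive.*

*(b) $P_n(\cdot,\beta)\sigma\to\sigma$ in total variation, uniformly in $\beta$.*

*(c) For fixed $\beta$, if $\mu_n\ge0$ and $\mu_n\sim_1P_n(\cdot,\beta)\sigma$, then $\mu_n\to\sigma_\beta$ weakly.*

*Proof.* Put $\lambda_n=(2n-3)\pi$. The equation for $\xi_n$ is
$$\xi_n-6\arctan(1/\xi_n)-2\arctan(\beta/\xi_n)=\lambda_n.$$
In particular, $\xi_n=\lambda_n+O(1/n)$ uniformly in $\beta\le B$. By the implicit function theorem, the equation
$$Y-6u\arctan(u/Y)-2u\arctan(v/Y)=1$$
has a unique solution $Y(u,v)$ close to $1$ for $(u,v)$ near $(0,0)$, and this solution is analytic. For large $n$ we have $\xi_n=\lambda_nY(1/\lambda_n,\beta/\lambda_n)$.

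Replacing $Y$ by its Taylor polynomial of total degree six gives polynomials $p_n$ of degree at most six with
$$\xi_n(\beta)=p_n(\beta)+O(n^{-6}),$$
uniformly in $\beta\le B$. Define
$$a_n=p_n(\beta)+n^{-5},\qquad c_n=p_{n+1}(\beta)-n^{-5},\qquad P_n(\xi,\beta)=\lambda_n^{-4}(\xi^2-a_n^2)(\xi^2-c_n^2).$$
For large $n$,
$$\xi_n<a_n\le\xi_n+2n^{-5}<\xi_{n+1}-2n^{-5}\le c_n<\xi_{n+1}.\tag{7}$$
So $P_n$ is positive at every atom of $\sigma_\beta$, which is (a).

We also have $|P_n|\le C(1+\xi^2)^2$, and $P_n\to1$ for each $\xi$, both uniformly in $\beta$. Dominated convergence gives (b).

For (c), put
$$E(\xi)=(\beta+i\xi)(1+i\xi)^3e^{i\xi/2},\qquad A(\xi)=\frac{E(\xi)+E(-\xi)}2.$$
The function $A$ is even, entire and of exponential type $1/2$. On the real line, $A=|E|\cos(\vartheta/2)$, and both $A$ and $A'$ are $O(1+\xi^4)$. Its real zeros are simple and are exactly the points $\pm\xi_j$. Therefore
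$$U_n(\xi)=\frac{A(\xi)}{(1-\xi^2/\xi_n^2)(1-\xi^2/\xi_{n+1}^2)}$$
is even, entire, of type $1/2$, and real and bounded on $\mathbb R$. It vanishes at every atom of $\sigma_\beta$ except $\xi_n$ and $\xi_{n+1}$.

At these two atoms, $\xi_{n+1}-\xi_n\to2\pi$ and (7) give
$$U_n(\xi_j)=O(n^6),\qquad P_n(\xi_j,\beta)=O(n^{-7}),\qquad\sigma_\beta(\{\xi_j\})=O(n^{-6}).$$
By Lemmas 1(a) and 3(a),
$$\int U_n^2\,d\mu_n=\int U_n^2\,P_n(\cdot,\beta)\,d\sigma_\beta=O(1/n).\tag{8}$$

By (b) and Lemma 1(c), the sequence $(\mu_n)$ is weakly relatively compact, and any limit point satisfies $\mu\sim_1\sigma\sim_1\sigma_\beta$. Since $U_n\to A$ locally uniformly, (8) yields $\int A^2\,d\mu=0$. Thus $\mu$ is carried by the points $\xi_j$.

Finally, fix $j$ and apply Lemma 1(a) to
$$\frac{A(\xi)}{\xi^2-\xi_j^2}\Big(\frac{\sin\eta\xi}{\xi}\Big)^2,\qquad0<\eta<\min(1/4,\pi/\xi_j).$$
This function is nonzero at $\xi_j$ and vanishes at the other atoms. Hence $\mu(\{\xi_j\})=\sigma_\beta(\{\xi_j\})$ for every $j$, and $\mu=\sigma_\beta$. ∎

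We next let $\beta$ depend on the temporal frequency. For the rest of the paper, $g$ is a fixed continuous even positive definite function on $\mathbb R$, with $g(0)=1$ and $g(t)=0$ for $|t|\ge1/2$, and $\gamma$ is its spectral density. For an even measurable function $\beta:\mathbb R\to(0,\infty)$, put
$$\Psi_\beta(x,t)=\int_{\mathbb R}K(x,\beta(\omega))\cos(t\omega)\,\gamma(\omega)\,d\omega.$$
By Lemma 3(a), every $\Psi_\beta$ extends the same separable covariance, $\psi_0(x,t)=\mathcal S_d\sigma(x)\,g(t)$, $x<1$.

**Theorem 3.** *Let $d$ be a positive integer, let $d'=1$, and let $\beta:\mathbb R\to(0,\infty)$ be even and measurable. There are $\psi_n\in\mathcal M$, each a sum of three products of a function of $x$ and a function of $t$, such that:*

*(a) $\psi_n\to\psi_0$ uniformly;*

*(b) for every choice of extensions $\Psi_n$ of $\psi_n$, one has $\Psi_n\to\Psi_\beta$ locally uniformly.*

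*Proof.* Suppose first that $\beta$ is a strictly positive even trigonometric polynomial with real frequencies in $[-1/48,1/48]$. Apply Lemma 4 with $B=\sup\beta$. The slices $\gamma(\omega)P_n(\cdot,\beta(\omega))\sigma_{\beta(\omega)}$ are positive. Let $\psi_n$ be the restriction to $x<1$ of the covariance they define.

Write $P_n(\xi,\beta)=\sum_{k=0}^2q_{n,k}(\beta)\xi^{2k}$. Lemma 3(a) gives
$$\psi_n(x,t)=\sum_{k=0}^2\mathcal S_d(\xi^{2k}\sigma)(x)\int_{\mathbb R}q_{n,k}(\beta(\omega))\cos(t\omega)\,\gamma(\omega)\,d\omega.$$
Each $q_{n,k}\circ\beta$ is a trigonometric polynomial with frequencies in $[-1/2,1/2]$. Each integral is thus a linear combination of translates of $g$ by at most $1/2$. Hence $\psi_n\in\mathcal M$, and (a) follows from Lemma 4(b).

Let $\mu_{n,\omega}$ be the slices of any extension $\Psi_n$. For almost every $\omega$ and all $n$,
$$\mu_{n,\omega}\sim_1\gamma(\omega)P_n(\cdot,\beta(\omega))\sigma.$$
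Their masses are at most $C\gamma(\omega)$, and Lemma 4(c) gives $\mu_{n,\omega}\to\gamma(\omega)\sigma_{\beta(\omega)}$ weakly. By dominated convergence, $\Psi_n\to\Psi_\beta$ pointwise. By Lévy's continuity theorem, the convergence is locally uniform.

For a general $\beta$, we use the fact that functions of small bandwidth can imitate any continuous function on a compact set, a phenomenon known as superoscillation (Berry, 1994). An even polynomial $p(\omega)$ is the locally uniform limit of $p(\eta^{-1}\sin\eta\omega)$ as $\eta\to0$. By the theorems of Lusin and Weierstrass, $\sqrt\beta$ is therefore the almost everywhere limit of even real trigonometric polynomials $v_m$ with frequencies in $[-1/96,1/96]$.

The first part of the proof applies to $\beta_m=v_m^2+1/m$. Also, $\Psi_{\beta_m}\to\Psi_\beta$ locally uniformly, because $K$ is bounded and continuous. Since (b) holds for every choice of extensions, the convergence in (b) is uniform over those choices. A diagonal selection completes the proof. ∎

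### 4.3 Arbitrarily Slow Decay

We can now show that Theorem 1(a) cannot be improved.

**Theorem 4.** *Let $d$ be a positive integer and let $d'=1$. Let $\rho:[0,\infty)\to(0,\infty)$ be continuous, with $\rho(t)\to0$ as $t\to\infty$. For a generic $\varphi\in\mathcal M$, every extension $\Phi$ satisfies, at every $x>1$,*
$$\limsup_{t\to\infty}\frac{|\Phi(x,t)|}{\rho(t)}=\infty\qquad\text{and}\qquad\int_0^\infty|\Phi(x,t)|^p\,dt=\infty\quad\text{for all }0<p<2.$$

*Proof.* Let $N(F)$ denote either $\|F/\rho(|\cdot|)\|_\infty$ or $\|F\|_p$, where $1<p<2$. These functionals, with values in $[0,\infty]$, are sublinear and monotone in $|F|$. They are lower semicontinuous under weak* convergence in $L^\infty(\mathbb R)$.

By Lemma 3(b), the half-line $(1,\infty)$ is a union of countably many compact intervals $I$, each with numbers $\beta_+,\beta_->0$ such that
$$D(x)=\tfrac12\big(K(x,\beta_+)-K(x,\beta_-)\big)\ne0,\qquad x\in I.$$
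Fix $N$ and $I$. Let $\mathcal F(c)$ be the set of $\varphi\in\mathcal M$ having an extension $\Phi$ with $N(\Phi(x,\cdot))\le c$ at some $x\in I$. It is closed, by the compactness principle.

We prove that $\mathcal F(c)$ has empty interior. This suffices, by taking the union over the intervals $I$, the integers $c$, the weighted supremum norm and the rational exponents $p$. Rational exponents are enough because $\Phi$ is bounded.

*Step 1: an interior point gives a uniform bound.* Suppose that $\varphi$ is interior to $\mathcal F(c)$. There is then $\delta>0$ such that $\varphi+\psi\cos(nt)\in\mathcal F(c)$ for all integers $n$ and all $\psi\in\mathcal M$ with $\psi(0,0)\le\delta$. We claim that every such $\psi$ lies in $\mathcal F(2c)$.

Let $\Phi_n$ and $x_n\in I$ be the corresponding extensions and distances, and put $F_n=2\Phi_n\cos(nt)$. These functions belong to $\mathcal P(\mathbb R^d\times\mathbb R)$, are uniformly bounded, and satisfy $N(F_n(x_n,\cdot))\le2c$. For $x<1$,
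$$F_n=\psi+2\varphi\cos(nt)+\psi\cos(2nt).\tag{9}$$
Pass to a subsequence along which $x_n\to x_*$ and the spectral measures of $F_n$ converge vaguely. Let $\Psi\in\mathcal P(\mathbb R^d\times\mathbb R)$ be the covariance of the limit measure.

Let $G(t)=e^{-t^2}$, with convolutions taken in time. The functions $F_n*G$ are positive definite. By (9) and the Riemann–Lebesgue lemma, they converge pointwise to $\psi*G$ for $x<1$. Their spectral measures are therefore tight, and $F_n*G\to\Psi*G$ locally uniformly.

The translates of $G$ span a dense subspace of $L^1(\mathbb R)$. It follows that $\Psi$ extends $\psi$, and that $F_n(x_n,\cdot)\to\Psi(x_*,\cdot)$ in the weak* sense. Hence $N(\Psi(x_*,\cdot))\le2c$, proving the claim.

By homogeneity, every $\psi\in\mathcal M$ with $\psi(0,0)\le1$ belongs to $\mathcal F(c')$, where $c'=2c/\delta$.

*Step 2: the bound passes to every $\Psi_\beta$.* Since $\psi_0(0,0)=3\pi/16<1$, the functions $\psi_n$ of Theorem 3 eventually belong to $\mathcal F(c')$. By part (b) of that theorem, for every even measurable $\beta>0$ there is $x\in I$ with $N(\Psi_\beta(x,\cdot))\le c'$.

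Let $h:\mathbb R\to\{-1,1\}$ be even and measurable, and take $\beta=\beta_\pm$ on $\{h=\pm1\}$. Then
$$\Psi_\beta(x,t)=m(x)g(t)+D(x)g_h(t),\qquad g_h(t)=\int h(\omega)\cos(t\omega)\,\gamma(\omega)\,d\omega,\tag{10}$$
where $m=\frac12(K(\cdot,\beta_+)+K(\cdot,\beta_-))$ satisfies $|m|\le1$. Consequently,
$$N(g_h)\le\frac{c'+N(g)}{\min_I|D|}<\infty.\tag{11}$$
Every even measurable $h$ with values in $[-1,1]$ is a uniform limit of convex combinations of even sign functions. So (11) holds for all such $h$.

*Step 3: contradiction.* For the weighted supremum norm, take $h(\omega)=\cos(T\omega)$ with $T\ge1$. Then $g_h(T)=1/2$, so that $N(g_h)\ge1/(2\rho(T))$. This is unbounded in $T$.

For the $L^p$ norm, take $h(\omega)=(2M)^{-1/2}\sum_{j=1}^M\epsilon_j\cos(j\omega)$, which is bounded by one because of (3). The integer translates of $g$ have essentially disjoint supports, so
$$\|g_h\|_p=\tfrac12(2M)^{1/p-1/2}\|g\|_p.$$
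This is unbounded in $M$, since $p<2$. Both cases contradict (11). ∎

### 4.4 A Worked Example

Fix $x>1$, and choose $\beta_\pm$ with $D(x)\neq0$. For $T\ge1$, take $h(\omega)=\operatorname{sign}\cos(T\omega)$ in (10). The first Fourier coefficient of this square wave is $4/\pi$, and the others do not contribute at $t=T$. Thus
$$\Psi_\beta(x,T)=\frac2\pi D(x),$$
whatever the value of $T$. For $d=1$ and $1<x\le2$, formula (6) shows that this value tends to $(x-1)^5e^{1-x}/60$ as $\beta_+\to0$ and $\beta_-\to\infty$.

Theorem 3 therefore provides covariances of temporal range at most one, arbitrarily close to $\psi_0$, all of whose extensions have absolute value at least $|D(x)|/2$ at distance $x$ and time lag $T$. The lag can be as large as we please, while this lower bound stays fixed. These covariances are sums of three separable terms, so the number two in Theorem 1(c) is optimal.

Theorem 4 is proved for linear time and in the uniform topology. We do not know whether its conclusion holds in $\mathcal M^\infty$, or when agreement is required only on a smaller ball. In those two settings, Theorem 2 gives the failure of integrability.
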